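\documentclass{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}

\newcommand{\tuple}[1]{\langle #1 \rangle}
\newcommand{\T}{\mathcal{T}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[Pushdown compression is not robust]{Real-time deterministic pushdown automata cannot robustly compress better than finite automata}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Carton and Perifel showed that a stack allows a deterministic transducer to compress a normal sequence. We prove that, for one-to-one deterministic pushdown transducers reading one symbol per step, an advantage over finite automata is never stable. Given any sequence and any such transducer, a change on a set of positions of density zero makes the compression ratio at least the finite-state dimension of the sequence. If the sequence is normal, a single change of density zero defeats all these transducers, and so does, almost surely, independent noise of any positive rate. This gives new characterizations of normality. The results fail for non-deterministic transducers.
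\end{abstract}

\maketitle

\section{Introduction}

A sequence of digits is normal, in the sense of Borel~\cite{Borel}, when any two words of equal length occur in it with the same asymptotic frequency. Normality is the notion of randomness that belongs to finite automata: the normal sequences are those that no one-to-one finite transducer compresses~\cite{Dai,BH}. More generally, the best compression ratio that these transducers approach on a sequence is its \emph{finite-state dimension}, which can be computed from the frequencies of its blocks~\cite{ZL,Dai,BHV}.

Much work has gone into finding out how far the machines can be strengthened without affecting this picture. Non-determinism and a counter do not help to compress normal sequences~\cite{BCH}, and neither does a two-way head~\cite{CH}. Similar results have recently been obtained for probabilistic gamblers~\cite{BCG} and for probabilistic, quantum and counter predictors~\cite{CFBM}. A stack does make a difference. On suitable sequences it improves gambling~\cite{DN}, compression~\cite{AMMP,MMP} and prediction~\cite{CFBM}. Answering a question of Becher, Carton and Heiber~\cite{BCH}, Carton and Perifel~\cite{CP} proved that a deterministic pushdown transducer can even compress a normal sequence. Their sequence is made of long palindromes, and their transducer cancels the second half of each palindrome against the first.

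That cancellation relies on exact symmetry. Normality and finite-state dimension, on the other hand, are statistical notions, and they ignore any set of positions of density zero. It is therefore natural to ask whether a deterministic stack can exploit some regularity which is statistical in the same sense. One could expect a positive answer. The transducer may be designed to tolerate mismatches, and the sequence may carry markers at every scale which help the transducer to recover its place in the stack after an error.

We show that the answer is negative for every sequence. Two sequences are called \emph{close} if they differ on a set of density zero. As in~\cite{CP}, our pushdown transducers are \emph{real-time}: each transition reads one input symbol.

\begin{thm} \label{thm:robust}
For every sequence~$x$, the infimum of the compression ratios that a real-time deterministic one-to-one pushdown transducer can guarantee on all sequences close to~$x$ is the finite-state dimension of~$x$.
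\end{thm}

The errors used to prove Theorem~\ref{thm:robust} are adapted to the transducer. For normal sequences they can be placed at random, and they then defeat all transducers simultaneously. Deterministic pushdown transducers thus characterize normality after all, once an arbitrarily small perturbation is allowed.

\begin{thm} \label{thm:normal}
Let $0<\theta<1$. The following properties of a sequence~$x$ are equivalent.
\begin{enumerate}
\item The sequence $x$ is normal.
\item Some sequence close to~$x$ is compressed by no real-time deterministic one-to-one pushdown transducer.
\item If each symbol of~$x$ is independently replaced, with probability~$\theta$, by a uniformly random symbol, then almost surely no such transducer compresses the result.
\end{enumerate}
\end{thm}

Determinism is essential. A non-deterministic pushdown transducer compresses, with ratio almost $1/2$, every sequence close to that of Carton and Perifel. Table~\ref{tbl:compress} compares the exact and the robust questions. Its left half comes from~\cite{BCH,CP}, and the entry in bold follows from either of our theorems.

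\begin{table}[ht]
\begin{center}
\begin{tabular}{|l|c|c|c|c|} \hline
 & \multicolumn{2}{c|}{Some normal} & \multicolumn{2}{c|}{All sequences close to} \\
 & \multicolumn{2}{c|}{sequence} & \multicolumn{2}{c|}{some normal sequence} \\ \cline{2-5}
Extra memory & det. & non-det. & det. & non-det. \\ \hline
None        & N & N & N & N \\ \hline
One counter & N & N & N & N \\ \hline
One stack   & Y & Y & \textbf{N} & Y \\ \hline
\end{tabular}
\end{center}
\caption{What a single real-time one-to-one transducer can compress.}
\label{tbl:compress}
\end{table}

Perturbations have been studied in neighbouring settings. The equivalence of (1) and~(2) parallels the theorem of Greenberg, Miller, Shen and Westrick~\cite{GMSW} that the sequences of effective dimension~$1$ are those close to a Martin-L\"of random sequence. Property~(3) is reminiscent of the use of bounded independence plus noise in pseudorandomness~\cite{HLV}. The sensitivity of particular compressors to a few changes is the subject of~\cite{LP,BHLZ}.

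Both theorems are derived in the next section from Propositions~\ref{pro:robust} and~\ref{pro:noise}.

\section{Precise statement}

Alphabets are finite, input and output alphabets have at least two symbols, and logarithms are in base~$2$. We write $\#E$ for the cardinality of a set~$E$, $\lambda$ for the empty word, and $w[i{:}j]$ for the factor of~$w$ between positions $i$ and~$j$, the first position being~$1$. The shift~$S$ deletes the first symbol of a sequence. We write $x\approx y$ when $x$ and~$y$ are close, that is, when $x[1{:}n]$ and $y[1{:}n]$ differ at $o(n)$ positions.

Let $x\in A^\N$. Cut $x[1{:}n]$ into $\lfloor n/m\rfloor$ consecutive blocks of length~$m$, which we call \emph{aligned}, and let $H_m(x,n)$ be the entropy of their empirical distribution. The sequence is \emph{normal} if, for each~$m$, this distribution tends to the uniform one. It is well known that counting overlapping occurrences gives the same notion. The \emph{finite-state dimension} of~$x$ is
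\[
  \dim(x)=\lim_{m\to\infty}\liminf_{n\to\infty}\frac{H_m(x,n)}{m\log\#A},
\]
and it equals~$1$ exactly when $x$ is normal~\cite{BHV}.

A \emph{pushdown transducer}~$\T$ has an input alphabet~$A$, an output alphabet~$B$, a stack alphabet~$Z$, a finite state set~$Q$, an initial state, an initial stack symbol, and finitely many transitions $p,z\xrightarrow{a|v}q,h$ with $a\in A$, $v\in B^*$ and $h\in Z^*$. Such a transition applies in state~$p$ with $z$ on top of the stack. It reads~$a$, writes~$v$, enters~$q$ and replaces $z$ by~$h$. We say that it \emph{consumes} the top cell and \emph{creates} $|h|$ new cells. A configuration is a pair $\tuple{q,h}$ of a state and a stack content. Unlike~\cite{CP}, we write stacks with the top on the left.

The transducer is \emph{deterministic} if at most one transition exists for each triple $(p,z,a)$. It is \emph{one-to-one} if two infinite runs from the initial configuration with different inputs always have different outputs. The \emph{cost} of a finite run with output~$v$ is $|v|\log\#B$. The \emph{compression ratio} of a deterministic transducer on~$x$ is
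\[
  \rho_\T(x)=\liminf_{n\to\infty}\frac{\text{cost of the run on }x[1{:}n]}{n\log\#A},
\]
with $\rho_\T(x)=\infty$ if the run blocks. A one-to-one transducer \emph{compresses}~$x$ if $\rho_\T(x)<1$. For a non-deterministic transducer, one run with ratio less than~$1$ suffices.

\begin{prop} \label{pro:robust}
For every deterministic one-to-one pushdown transducer~$\T$ and every $x\in A^\N$, there is $y\approx x$ such that $\rho_\T(y)\geqslant\dim(x)$.
\end{prop}

Applying \emph{noise of rate~$\theta$} at a position means replacing its symbol, with probability~$\theta$, by a uniformly random symbol of~$A$. Different positions are treated independently.

\begin{prop} \label{pro:noise}
Let $x$ be normal and let $y$ be obtained from~$x$ by noise of constant rate $\theta>0$. Almost surely, no deterministic one-to-one pushdown transducer compresses~$y$. The same holds for some choice of rates, depending on~$x$, which tend to~$0$ with the position.
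\end{prop}

We first explain how the theorems follow. Fix~$m$ and take a limit point of the distributions of aligned blocks of~$x$ whose entropy is $\liminf_n H_m(x,n)$. Some prefix code for~$A^m$ has mean length within a constant of this entropy. Coding block by block is done by a one-to-one finite transducer, whose ratio is the same on all sequences close to~$x$. Letting $m$ grow and using Proposition~\ref{pro:robust}, we get
\[
  \inf_\T\ \sup_{y\approx x}\ \rho_\T(y)=\dim(x),
\]
which is Theorem~\ref{thm:robust}.

In Theorem~\ref{thm:normal}, property~(1) implies the other two by Proposition~\ref{pro:noise}, since rates tending to~$0$ give $y\approx x$ almost surely. Conversely, suppose that $x$ is not normal. Then no sequence close to~$x$ is normal. Moreover, noise of rate $\theta<1$ acts on block frequencies, almost surely and up to $o(1)$, as an invertible linear map fixing the uniform distribution. The noisy sequence is thus almost surely not normal. In both cases a finite transducer compresses the perturbed sequence.

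Here is the non-deterministic example announced above. The normal sequence of~\cite{CP} is $x=w_1\widetilde w_1w_2\widetilde w_2\cdots$, where $w_n$ lists the words of length~$n$ in lexicographic order and $\widetilde w_n$ is its reverse. Let $B=A\supseteq\{0,1\}$ and fix~$m$. The transducer repeatedly chooses one of three operations.
\begin{itemize}
\item Read a symbol~$a$ and write $0a$.
\item Read a block $u\in A^m$, push it as one symbol, and write $10u$.
\item Read a block $u\in A^m$ and pop a block~$v$. Write $110$ if $u=\widetilde v$, and $111u$ otherwise.
\end{itemize}
The output determines the input. At the positions of $w_n\widetilde w_n$, use the second operation $\lfloor|w_n|/m\rfloor$ times at the beginning, the third one as many times at the end, and the first one in between. The ratio is at most $\frac12+\frac5{2m}$ on every $y\approx x$. Under noise of rate~$\theta$ it is almost surely at most $\frac12+\frac5{2m}+m\theta$.

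Two questions are not settled here. We do not treat transducers that may make unboundedly many moves without reading. We also do not know whether one sequence~$y$ can serve for all transducers in Proposition~\ref{pro:robust} when $x$ is not normal.

\section{Proof}

Both propositions use the counting lemma of Section~\ref{sec:count}. Proposition~\ref{pro:robust} is proved in Sections~\ref{sec:game} to~\ref{sec:end}, and Proposition~\ref{pro:noise} is proved independently in Section~\ref{sec:noise}.

\subsection{Counting inputs} \label{sec:count}

Fix a deterministic one-to-one pushdown transducer~$\T$. We pad its stack from below with infinitely many copies of a new stack symbol on which no transition is defined. The \emph{top of height~$r$} of a configuration $\tuple{q,z_0z_1\cdots}$ is $\tuple{q,z_0\cdots z_{r-1}}$, and its \emph{head} is its top of height~$1$. A run from a top uses only the finite stack of that top, and stops if this stack becomes empty.

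A head is \emph{free} if some infinite run starts from it. By K\"onig's lemma, runs from the other heads have bounded length. Let $c_0\geqslant1$ bound the number of cells created by a transition. We choose an integer $c\geqslant c_0$ with the following properties.
\begin{itemize}
\item Each transition costs at most~$c$.
\item Each run from a head which is not free has length at most~$c$.
\item If $|h|\leqslant c_0$ and some word leads from $\tuple{q,h}$ to $\tuple{q',\lambda}$, then some word of length at most~$c$ does.
\end{itemize}

A word~$u$ is \emph{valid} for a top~$\tau$ if it has a run from~$\tau$, and if some infinite run from the initial configuration reads~$u$ starting from a configuration with top~$\tau$. The next lemma is the only place where injectivity is used.

\begin{lem} \label{lem:count}
For each top~$\tau$, at most $O(n^3)$ valid words of length~$n$ have the same output from~$\tau$. The constant depends only on~$\T$.
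\end{lem}
\begin{proof}
Consider the run from~$\tau$ on a valid word~$u$ of length~$n$. Let $t<n$ be the last time at which the head is free, with $t=0$ if there is none. Suppose that a cell created by step $s\geqslant t+2$ is still present at time~$n$. Then steps $s,\dots,n$ form a run from a head which is not free, so $n-s<c$. Hence at most $c(c+1)$ cells created after time~$t$ remain at time~$n$.

Record the word formed by these cells, the final state, the total variation of the stack height, the time~$t$, and the head and output length at time~$t$. There are $O(n^3)$ possible records.

Let $u$ and~$u'$ be valid words with the same output and the same record. Let $vuy$ be the input of an infinite run witnessing that $u$ is valid. If $t>0$, let $y'$ be the input of an infinite run from the free head at time~$t$. The inputs $vu[1{:}t]y'$ and $vu'[1{:}t]y'$ have the same output, so $u[1{:}t]=u'[1{:}t]$. The two runs from~$\tau$ therefore have the same configuration at time~$t$. Together with the record, it determines the configuration at time~$n$. So $vuy$ and $vu'y$ have the same output, and $u=u'$.
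\end{proof}

\subsection{Playing against the transducer} \label{sec:game}

We prove Proposition~\ref{pro:robust} by describing an adversary who rewrites a few input symbols. The adversary first makes sure that the popping of the stack can always be delayed. It then uses delays to impose its own alignment between the stack and the input. The main point is that, for a suitable speed of popping, most alignments are cheap to maintain and make the stack useless, however the transducer tries to resynchronize.

If some word has no run from the initial configuration, substituting it for a prefix of~$x$ proves the proposition. We thus assume, until the end of Section~\ref{sec:end}, that every word has a run. Let $\Omega$ be the closure in $Q\times Z^\N$ of the set of reachable configurations. It is compact and stable under transitions. All configurations considered below belong to~$\Omega$. Every word of length~$n$ is valid for the top of height~$n$ of such a configuration.

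A triple $(q,z,q')$ is an \emph{edge} if some word, called a \emph{label}, leads from $\tuple{q,z}$ to $\tuple{q',\lambda}$. The edge is \emph{elastic} if it has infinitely many labels. The labels of an edge form a context-free language, so by Parikh's theorem their lengths form an ultimately periodic set. Let $P$ be a common period of these sets. We add to each state~$q$ a component $\pi(q)\in\{0,\dots,P-1\}$ which counts input symbols modulo~$P$. Outputs are unchanged, and an elastic edge $(q,z,q')$ now has labels of every large length congruent to $\pi(q')-\pi(q)$ modulo~$P$.

A head is a \emph{trap} if some run leads from it to a pair $\tuple{q',h}$, with $h\neq\lambda$, from which no word empties the stack. A head which is not a trap has an outgoing edge. If it is also free, then one of its outgoing edges is elastic. We choose~$c$ for the modified transducer, and take it so large that ``large length'' above means at least~$c$, and that each trap has a witness with $|h|\leqslant c$.

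Fix $0<\eps\leqslant1$ and an integer $D>c$ such that
\begin{equation} \label{eq:D}
  \frac cD\Bigl(\frac1\eps+\log\#A\Bigr)\leqslant\eps .
\end{equation}
An \emph{exposure at depth~$i$} of $C=\tuple{q_0,z_0z_1\cdots}$ is a configuration $\tuple{q_i,z_iz_{i+1}\cdots}$ reached by a chain of edges $(q_0,z_0,q_1),\dots,(q_{i-1},z_{i-1},q_i)$. A run from~$C$ \emph{reaches depth~$i$} when the cell~$z_i$ comes to the top, and its configuration is then such an exposure.

A configuration is \emph{rigid} if none of its exposures at depth less than~$D$ has a free head. From a rigid configuration, every input reaches depth~$D$ within $cD$ steps. A configuration is \emph{clean} if none of its exposures is rigid. The clean configurations form a compact set, stable under taking exposures. The initial configuration is clean, since its head is free and has no outgoing edge. A clean configuration remains clean if $D$ is increased.

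The \emph{default rule} rewrites the input in rounds, each leading from a clean configuration~$C$ to a clean configuration. A round begins by reading one symbol unchanged, which leads to some~$C'$. Each exposure of~$C'$ is either an exposure of~$C$ or has one of the new cells on top. If none of the latter is rigid, then $C'$ is clean and the round ends. Otherwise, the rule overwrites at most $c$ symbols so as to reach a rigid one, using the first suitable word in length-lexicographic order. It then leaves the input unchanged until depth~$D$ of this rigid configuration is reached. Since $D>c$, the result is an exposure of~$C$, and the round ends.

A round that overwrites symbols lasts at least $D$ steps. The rule therefore overwrites at most $c(n/D+1)$ of the first $n$ symbols. As long as at most $r$ cells of the starting configuration have been consumed, the rule depends on that configuration only through its top of height $r+D$.

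Let $K$ be prefix Kolmogorov complexity~\cite{LV}, increased by a constant so that $K(uv)\leqslant K(u)+K(v)$. It satisfies $\sum_u2^{-K(u)}\leqslant1$. A \emph{play} on a non-empty word~$u$ from a configuration~$C$ is a run from~$C$ on a word~$u'$ of the same length. Its \emph{score} is
\[
  (\text{cost of the run})-\frac1\eps\,\#\{t: u[t]\neq u'[t]\}-K(u),
\]
and its \emph{rate} is its score divided by its length. The score of a concatenation of plays is at least the sum of their scores. All rates lie between $-M$ and~$c$, for a constant $M\geqslant1$ depending on~$\eps$. The default rule, stopped at any time, defines the \emph{default play}. Our goal is to find, from every clean configuration and on every input, a play of rate at least $-7\eps$ which ends in a clean configuration.

We use standard ergodic theory, for which we refer to~\cite{Shields}. Invariance, ergodicity and genericity on~$A^\N$ always refer to the map~$S^P$.

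\begin{lem} \label{lem:default}
\leavevmode
\begin{enumerate}
\item For each~$r$ there is $n_0$ such that every default play of length at least~$n_0$ which consumes at most $r$ cells of its starting configuration has rate at least $-2\eps$.
\item Let $C$ be clean and let $\nu$ be an ergodic measure on~$A^\N$. For $\nu$-almost every~$w$, the default play from~$C$ on $w[1{:}n]$ has rate at least $-2\eps$ for all large~$n$.
\end{enumerate}
\end{lem}
\begin{proof}
Put $\gamma=(c/D)\log\#A$. By~\eqref{eq:D}, the term for modified symbols lowers the score of a default play of length~$n$ by at most $(\eps-\gamma)n+O(1)$. Given the starting configuration, the rewritten word determines the overwritten positions. By Lemma~\ref{lem:count}, the number of words of length~$n$ whose default play costs at most~$R$ is therefore at most
\begin{equation} \label{eq:count}
  2^{R+\gamma n+O(\log n)} .
\end{equation}

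For an integer~$R$, those among these words whose play consumes at most $r$ cells of the starting configuration can be listed from $n$, $R$ and the top of height $r+D$. They thus have complexity at most $R+\gamma n+O(\log n)$ when $R\leqslant cn$, with a constant depending on~$r$. This proves~(1).

Let $H$ be the entropy of~$\nu$ per symbol of~$A$. For almost every~$w$, the cylinder of $w[1{:}n]$ has measure $2^{-Hn+o(n)}$ by the Shannon--McMillan--Breiman theorem, and $K(w[1{:}n])\leqslant Hn+o(n)$ by block coding and the ergodic theorem. By~\eqref{eq:count}, the words of measure at most $2^{-(H-\eps/4)n}$ whose default play costs at most $(H-\gamma-\eps/2)n$ have total measure at most $2^{-\eps n/4+O(\log n)}$. By the Borel--Cantelli lemma, the cost almost surely exceeds $(H-\gamma-\eps/2)n$ for all large~$n$. This proves~(2).
\end{proof}

\subsection{Guides} \label{sec:guides}

To put plays end to end, we prescribe a state at each depth of the stack. A \emph{guide} is a sequence $\xi=(q_0,z_0)(q_1,z_1)\cdots$ such that each $(q_i,z_i,q_{i+1})$ is an edge, and such that $C(\xi)=\tuple{q_0,z_0z_1\cdots}$ is a clean configuration with no exposure whose head is a trap. The pair $(q_i,z_i)$ is \emph{vertex~$i$} of~$\xi$. The set~$X$ of guides is compact and stable under~$S$.

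An exposure of~$C(\xi)$ \emph{joins $\xi$ at~$i$} if a chain of edges leads from it to the state~$q_i$ at depth~$i$ of~$C(\xi)$. A guide is \emph{tame} if
\begin{itemize}
\item it contains infinitely many elastic edges, and
\item there is $r$ such that, for infinitely many~$k$, all exposures of $C(\xi)$ at depth~$k$ join~$\xi$ at $k+r$.
\end{itemize}
Since every exposure has an outgoing edge, all exposures at any given depth then join~$\xi$ at a common vertex.

The next lemma is in the spirit of Blackwell's analysis of non-homogeneous Markov chains~\cite{Blackwell}.

\begin{lem} \label{lem:tame}
Let $C$ be a clean configuration with no exposure whose head is a trap. Build a random guide~$\xi$ with $C(\xi)=C$ by choosing at each depth an outgoing edge uniformly at random. Let $\mu_n$ be the average of the laws of $S^i\xi$ for $0\leqslant i<n$. Every limit point~$\mu$ of $(\mu_n)$ is invariant and gives measure~$1$ to the tame guides.
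\end{lem}
\begin{proof}
Invariance is clear. Since $C$ is clean, each vertex starts a chain of at most $D$ edges whose last edge is elastic. The probability that $kD$ given consecutive edges of~$\xi$ include no elastic edge is thus at most $(1-(\#Q)^{-D})^k$. This bound passes to~$\mu$ and gives the first condition.

For $m\geqslant k\geqslant1$, let $X_{k,m}$ be the clopen set of guides for which all exposures at depth~$k$ join at $k+m$. Fix a positive multiple~$e$ of~$m$. For $e-m\leqslant i\leqslant e$, let $F_i$ be the set of states at depth~$e$ which can be reached from vertex~$i$ of~$\xi$. These sets decrease with~$i$ and contain~$q_e$.

Call $i\leqslant e-k$ \emph{unstable} if some state at depth $i+k$ reachable from vertex~$i$ leads only to a proper subset of~$F_i$. In that case $F_{i+k}\neq F_i$ with conditional probability at least $(\#Q)^{-k}$. There are at most $k\,\#Q$ indices with $F_{i+k}\neq F_i$, so the expected number of unstable indices is at most $k(\#Q)^{k+1}$. If $i\leqslant e-k$ is not unstable, then $S^i\xi\in X_{k,m}$. Summing over~$e$ gives
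\[
  \mu(X_{k,m})\geqslant1-\frac{k(\#Q)^{k+1}+k}{m}.
\]
Hence, $\mu$-almost surely, every exposure joins the guide.

Now extend~$\mu$ to a stationary measure on sequences indexed by~$\mathbb Z$. The set of states at depth~$0$ reachable from vertex~$-k$ increases with~$k$, so it is eventually equal to some set~$Y$. By the previous paragraph, there is almost surely an~$r$ such that all states of~$Y$ join at~$r$. By Poincar\'e recurrence, the same property holds with the same~$r$ after infinitely many positive shifts. This gives the second condition.
\end{proof}

A pair $(\xi,w)\in X\times A^\N$ defines a grid. The \emph{point} $(i,j)\in\N^2$, in column~$i$ and row~$j$, represents the configuration $C(S^i\xi)$ at the moment when
\[
  t(i,j)=Pj+\pi(q_i)
\]
symbols of~$w$ have been read. A play \emph{from} this point starts in that configuration and is made on the symbols of~$w$ that follow. For $i<i'$, a \emph{move} from $(i,j)$ to $(i',j')$ is a play from $(i,j)$, of length $t(i',j')-t(i,j)$, which leads from $\tuple{q_i,z_i\cdots z_{i'-1}}$ to $\tuple{q_{i'},\lambda}$.

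Because of the counter~$\pi$, every word leading from $\tuple{q_i,z_i\cdots z_{i'-1}}$ to $\tuple{q_{i'},\lambda}$ gives a move from $(i,j)$ to some point of column~$i'$. Its length is at least $i'-i$. Moves from $(i,j)$ are the same as moves from the origin $(0,0)$ for the pair $(S^i\xi,S^{Pj}w)$. By following the edges of the guide, we obtain two kinds of moves.
\begin{enumerate}
\item[(M1)] From each point there is a move of length at most~$c$ to the next column. We call it a \emph{short move}.
\item[(M2)] If $\xi$ has an elastic edge between vertices $i$ and~$i'$, and $t(i',j')-t(i,j)\geqslant c(i'-i)$, then there is a move from $(i,j)$ to $(i',j')$.
\end{enumerate}

\subsection{Imposing an alignment} \label{sec:end}

When the guide and the input are independent, Lemma~\ref{lem:default} provides good plays, but the transducer decides where they end. The next lemma shows that the endpoint can be prescribed without looking at the input.

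Its proof borrows the subadditive method of first-passage percolation. We use Kingman's theorem~\cite{Kingman} in the following form. If $\Phi$ preserves a probability measure, if $g_{k+\ell}\geqslant g_k+g_\ell\circ\Phi^k$, and if the measurable functions $g_k/k$ are uniformly bounded, then $g_k/k$ converges almost everywhere. The limit is constant when $\Phi$ is ergodic.

\begin{lem} \label{lem:schedule}
Let $\mu$ and~$\nu$ be ergodic measures on $X$ and~$A^\N$. Suppose that, for $\mu\times\nu$-almost every pair, the guide is tame and the default rule started at the origin reaches every depth. Then there are an integer $b\geqslant1$ and a locally constant function $F\colon X\to\N$ with the following properties. Every pair $(\xi,w)$ has a move from the origin to $(b,F(\xi))$, and the largest value $g(\xi,w)$ of
\begin{equation} \label{eq:value}
  \mathrm{score}+6\eps\cdot\mathrm{length}
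\end{equation}
over these moves satisfies $\int g\,d\mu\,d\nu>0$.
\end{lem}
\begin{proof}
\emph{Choice of a speed.}
Call a real number~$s$ \emph{admissible} for $(\xi,w)$ if there is a sequence of moves from the origin whose final columns~$i$ tend to infinity, whose lengths~$n$ satisfy $n/i\to s$, and whose rates have lower limit at least $-4\eps$.

Consider the move that applies the default rule until depth~$k$, and then joins the guide at $k+r$ in at most $cr$ steps, with $k$ and~$r$ as in the definition of tameness. By Lemma~\ref{lem:default}(2) and Fubini's theorem, almost every pair has in this way moves of rate at least $-3\eps$ to arbitrarily distant columns.

Put $V=Mc/\eps$. If such a move has $n>Vi$, extend it by short moves to column $\lceil n/V\rceil$. This adds at most $cn/V$ steps and lowers the score by at most $\eps n$. The rate is now at least $-4\eps$, and the ratio of length to final column lies in $[1,V+c]$. Almost every pair thus has an admissible number in this interval.

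Put $\delta=\eps/(3M)$. Choose $s\in[1,V+c]$ such that the Borel set~$G$ of pairs having an admissible number in $[s,s+\delta]$ has positive measure. We claim that $G$ has measure~$1$. By ergodicity of~$\mu$, almost every~$\xi$ has a vertex~$i$, beyond its first elastic edge, such that the section of~$G$ at $S^i\xi$ has positive $\nu$-measure. By ergodicity of~$\nu$, for almost every~$w$ there are arbitrarily large~$j$ with $(S^i\xi,S^{Pj}w)\in G$. One of these points $(i,j)$ can be reached from the origin by~(M2). Prefixing a fixed move does not affect admissibility, so $(\xi,w)\in G$.

\emph{Construction of a schedule.}
Let $m_a(\xi)\leqslant ca$ be the least length of a move from the origin to column~$a$. By Kingman's theorem applied to~$-m_a$, the ratio $m_a/a$ converges almost surely to a constant~$s_0$. The claim gives $s_0\leqslant s+\delta$.

For large~$a$, put $a_0=\lfloor\sqrt a\rfloor$ and $J=\lfloor(s+2\delta-s_0)a/P\rfloor$, and define a move as follows. If one of the first $a_0$ edges of~$\xi$ is elastic, go to $(a_0,J)$ by~(M2). Otherwise, go to column~$a_0$ by a move of least length. In both cases, continue to column~$a$ by a move of least length. Let $(a,f(\xi))$ be the endpoint. The function~$f$ is defined on all of~$X$ and depends only on vertices $0,\dots,a$. As $a\to\infty$, the functions $Pf/a$ are uniformly bounded and tend to $s+2\delta$ in $\mu$-probability, hence in~$L^1$.

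Let $f_k=\sum_{\ell<k}f\circ S^{\ell a}$. By the ergodic theorem for~$S^a$, the ratio $Pf_k/(ka)$ converges almost surely to a function~$s'$, which is a conditional expectation of $Pf/a$. Therefore $s'$ is bounded independently of~$a$, and the probability of the event
\begin{equation} \label{eq:speed}
  s+\delta<s'(\xi)<s+3\delta
\end{equation}
tends to~$1$ as $a\to\infty$.

\emph{Value of the schedule.}
Let $g_k(\xi,w)$ be the largest value of~\eqref{eq:value} over moves from the origin to $(ka,f_k(\xi))$. The map
\[
  \Phi(\xi,w)=(S^a\xi,\,S^{Pf(\xi)}w)
\]
preserves $\mu\times\nu$, and concatenation of moves gives $g_{k+\ell}\geqslant g_k+g_\ell\circ\Phi^k$. Hence $g_k/(ka)$ converges almost surely to a limit $\bar g\geqslant-Ms'$.

We show that $\bar g\geqslant\eps$ almost everywhere on the event~\eqref{eq:speed}. Take a sequence of moves witnessing an admissible number $s''\in[s,s+\delta]$, and consider one that ends in column~$i$. Elastic edges almost surely have a positive limiting frequency along~$\xi$. So there is $k$ with $ka=i+o(i)$ and with an elastic edge between vertices $i$ and~$ka$.

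The time of the point $(ka,f_k(\xi))$ is $s'i+o(i)$. It exceeds the time at which our move ends by $(s'-s'')i+o(i)$. As $s'>s''$, (M2) extends the move to this point when $i$ is large. Hence
\[
  g_k\geqslant\bigl(-4\eps s''-M(s'-s'')+6\eps s'\bigr)i-o(i)
     \geqslant(2\eps-3\delta M)i-o(i)=\eps ka-o(ka).
\]
This holds for infinitely many~$k$, so $\bar g\geqslant\eps$.

It follows that $\bar g$ has positive integral when $a$ is large enough. By bounded convergence, so has some~$g_k$. Take $b=ka$ and $F=f_k$.
\end{proof}

The actual stack is of course not independent of the input. We recover the effect of independence by a random delay.

Call a pair $(\xi,w)$ \emph{winning} if one of the following holds.
\begin{enumerate}
\item[(W1)] Some move from the origin has rate at least $-6\eps$.
\item[(W2)] There are arbitrarily long plays from the origin, of rate at least $-6\eps$, which end in a clean configuration.
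\end{enumerate}
For a clean configuration~$C$ with state~$q$, let $E(C,r)$ be the closed set of sequences~$w$ such that the default rule, started in~$C$ on $S^{\pi(q)}w$, never reaches depth~$r$. It depends only on $r$ and on the top of height $r+D$ of~$C$, so there are countably many such sets.

A guide is \emph{typical} if it is tame and is generic for an ergodic measure~$\mu$ giving measure~$1$ to the tame guides. A sequence~$w$ is \emph{typical} if it is generic for an ergodic measure~$\nu$, and if its orbit visits infinitely often each set $E(C,r)$ of positive $\nu$-measure. By the ergodic decomposition and the ergodic theorem, typical points have measure~$1$ for every invariant measure on $X$ or on~$A^\N$.

\begin{lem} \label{lem:typical}
If $\xi$ and~$w$ are typical, then all pairs in some neighbourhood of $(\xi,w)$ are winning.
\end{lem}
\begin{proof}
Let $\mu$ and~$\nu$ be the measures for which $\xi$ and~$w$ are generic.

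Suppose first that the hypothesis of Lemma~\ref{lem:schedule} fails. Then there are $r$ and a cylinder of positive $\mu$-measure on which $E(C(\cdot),r)$ is a fixed set~$E$ with $\nu(E)>0$. Choose $i$ beyond an elastic edge of~$\xi$ such that $S^i\xi$ lies in this cylinder. Choose $j$ such that $S^{Pj}w\in E$, and so large that (M2) gives a move from the origin to $(i,j)$. Finally, choose $i'>i+r$ such that all exposures of~$C(\xi)$ at depth $i+r$ join~$\xi$ at~$i'$.

Let $n_1$ be given and consider a pair sufficiently near $(\xi,w)$. Move to $(i,j)$ and apply the default rule. It runs for at least $n_1$ steps without reaching depth $i+r$ of the original stack. If it eventually reaches this depth, complete the play into a move by joining the guide at~$i'$ in at most $ci'$ steps. Otherwise, stop at the end of an arbitrarily late round. When $n_1$ is large, the default part has rate at least $-2\eps$ by Lemma~\ref{lem:default}(1). The length of the rest is bounded independently of~$n_1$. For large~$n_1$, the pair thus satisfies (W1) or~(W2).

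Suppose now that Lemma~\ref{lem:schedule} applies, and let $I>0$ be the integral of~$g$. Fix $i_*$ beyond an elastic edge of~$\xi$. By~(M2), there is $j_*$ such that every point $(i_0,j_0)$ with $i_*\leqslant i_0<i_*+b$ and $j_0\geqslant j_*$ can be reached from the origin. Put $\eta=I/(2MP)$ and let $N$ be large. Choose such a point uniformly at random subject to $j_0<j_*+\eta N$, and move to it. This move has score at least $-IN/2-O(1)$.

Then make $N$ further moves, each going from the current point $(i,j)$ to $(i+b,j+F(S^i\xi))$ with value $g(S^i\xi,S^{Pj}w)$. After $\ell$ of them the current point is $(i_0+\ell b,j_0+J_\ell)$, where $J_\ell=O(N)$ does not depend on~$j_0$.

Since $w$ is generic, the average of a continuous function at $S^{Pj}w$, for $j$ in an interval of length $\eta N$ contained in $[0,O(N)]$, tends to its integral uniformly in the interval. As $g$ is locally constant, there are only finitely many functions $g(\xi',\cdot)$. Averaging over~$j_0$ and then over~$i_0$, we find that the expected sum of the $N$ values is
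\[
  \frac1b\sum_{i=i_*}^{i_*+Nb-1}\int g(S^i\xi,\cdot)\,d\nu+o(N)=IN+o(N),
\]
because $\xi$ is generic. For large~$N$ and some choice of $(i_0,j_0)$, the quantity~\eqref{eq:value} is therefore positive for the whole move. This gives~(W1). The move and its score depend only on finite prefixes of $\xi$ and~$w$, so (W1) holds on a neighbourhood.
\end{proof}

\begin{lem} \label{lem:key}
There is an integer~$L$ such that, for every clean configuration~$C$ and every $w\in A^\N$, some play from~$C$ on a non-empty prefix of~$w$ has length at most~$L$, has rate at least $-7\eps$, and ends in a clean configuration.
\end{lem}
\begin{proof}
A play with the last two properties for $(C,w)$ has them for all nearby pairs $(C',w')$ with $C'$ clean. Indeed, its score is unchanged. The exposures of its final configuration are either exposures of~$C'$, or belong to a finite list whose rigidity depends on finitely many cells. By compactness, it suffices to find a play for each $(C,w)$, with no bound on its length.

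Suppose that some exposure of~$C$ has a trap as head. Then some word leads from~$C$ to a configuration~$C_1$ with a top of height at most~$c$ that cannot be emptied. Since $D>c$, the configuration~$C_1$ is clean. Play this word and then many rounds of the default rule. Lemma~\ref{lem:default}(1) gives the required rate.

Otherwise, let $\xi$ be the random guide of Lemma~\ref{lem:tame}. Prefix $w$ with $\pi(q)$ arbitrary symbols, where $q$ is the state of~$C$, so that the plays we seek start at the origin of the grid. Along some subsequence of integers~$n$, the measures~$\mu_n$ converge, and so do the empirical measures of the points $S^{Pj}w$ with $0\leqslant j<n$. Both limits are invariant.

Put $\eta=\eps/(Mc(P+1))$. Take compact sets of typical points, in $X$ and in~$A^\N$, each of limit measure greater than $1-\eta$. By Lemma~\ref{lem:typical}, their product lies in the interior of the set of winning pairs. By compactness, they have open neighbourhoods $U_1$ and~$U_2$ such that all pairs in $U_1\times U_2$ are winning. Since these sets are open, there are $n\geqslant2$ and a realization of~$\xi$ such that
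\[
  \#\{i<n: S^i\xi\notin U_1\}\leqslant\eta n
  \qquad\text{and}\qquad
  \#\{j<n: S^{Pj}w\notin U_2\}\leqslant\eta n .
\]

Start at the origin and repeat the following until the total length is at least~$n$. Let $(i,j)$ be the current point. If $(S^i\xi,S^{Pj}w)$ is outside $U_1\times U_2$, make a short move. If it is inside, make a move given by~(W1), or finish with a play of length at least~$n$ given by~(W2).

Before the end we have $i,j<n$. Each column is visited at most once and each row at most $P$ times. So the first alternative occurs at most $(P+1)\eta n$ times, and the corresponding short moves have total score at least $-\eps n$. The whole play has rate at least $-7\eps$ and ends in a clean configuration.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pro:robust}]
Let $K_L(v)$ be the least value of $\sum_iK(u_i)$ over the factorizations of~$v$ into words~$u_i$ of length at most~$L$. We first check, by a standard argument (compare~\cite{KS}), that
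\begin{equation} \label{eq:KL}
  \liminf_{n\to\infty}\frac{K_L(x[1{:}n])}{n\log\#A}\geqslant\dim(x).
\end{equation}
Given a factorization of $x[1{:}n]$, each aligned block of length~$m$ consists of whole factors and at most two words shorter than~$L$. Its complexity exceeds the sum of the complexities of these factors by at most $O(L)$. By Kraft's inequality, the complexities of the aligned blocks add up to at least $\lfloor n/m\rfloor H_m(x,n)$. Thus
\[
  K_L(x[1{:}n])\geqslant\lfloor n/m\rfloor\bigl(H_m(x,n)-O(L)\bigr),
\]
and \eqref{eq:KL} follows by letting $n$ and then~$m$ tend to infinity.

Apply Lemma~\ref{lem:key} with $\eps=1/k$ and with depths~$D_k$ increasing in~$k$. We may assume that the resulting lengths~$L_k$ increase. Choose increasing integers $N_k\geqslant kL_k$ such that $K_{L_k}(x[1{:}n])\geqslant(\dim(x)-1/k)\,n\log\#A$ for all $n\geqslant N_k$.

Starting from the initial configuration, concatenate plays on successive factors $u_1,u_2,\dots$ of~$x$ given by the lemma. Use $\eps=1/k$ when the current length is in $[N_k,N_{k+1})$, and $\eps=1$ before~$N_1$. This is possible because cleanness is preserved when $D$ increases. Let $y$ be the sequence read by the transducer.

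Consider a play on~$u_i$ made with parameter~$k$. Its score is at least $-7|u_i|/k$ and its cost is at most $c|u_i|$. So it modifies at most $(c+7)|u_i|/k$ symbols, and it costs at least $K(u_i)-7|u_i|/k$. The parameter tends to infinity, and the play in progress at position~$n$ has length $o(n)$. Hence $y\approx x$, and by the choice of the~$N_k$, the run on $y[1{:}n]$ costs at least $\dim(x)\,n\log\#A-o(n)$.
\end{proof}

\subsection{Random noise} \label{sec:noise}

We return to the setting of Section~\ref{sec:count}, where runs may block. We cut the input into long windows and show that, under noise, few cells are created in one window and consumed in another.

Fix a depth~$D$. A top of height~$D$ is \emph{doomed} if its stack is almost surely emptied when the input is uniformly random. Such a classification by termination probability is familiar for probabilistic pushdown automata~\cite{EKM}. A configuration is doomed if its top of height~$D$ is. A configuration which is doomed for some depth is doomed for all smaller depths.

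Exposures are defined as before. A cell is \emph{fragile} if the configuration just after its creation has a doomed exposure with this cell on top. A word of length at most~$c$ then leads to that exposure. Apart from the initial cell, any cell consumed in a doomed configuration is fragile.

Consider a window in which a word $u\in A^L$ is read from a configuration~$C$. We attach three quantities to it.
\begin{itemize}
\item $\alpha$ is the number of cells of~$C$ consumed in a configuration which is not doomed.
\item $\beta$ is the number of fragile cells created in the window and still present at its end, with $\beta=0$ if the run blocks.
\item $\Delta=\max(0,L\log\#A-\kappa(u))$. Here $\kappa(u)$ is the infimum, over all $r\leqslant L$ and all tops~$\tau$ of height~$r$ for which $u$ is valid, of $r\log\#Z$ plus the cost of~$u$ from~$\tau$.
\end{itemize}
If the window belongs to an infinite run from the initial configuration and consumes $r$ cells of~$C$, then its cost is at least
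\begin{equation} \label{eq:window}
  L\log\#A-\Delta-r\log\#Z .
\end{equation}
For $w\in A^L$, let $\varphi(w)$ be the maximum over~$C$ of the expectation of $\alpha+\beta+\Delta$, when $u$ is obtained from~$w$ by noise of rate~$\theta$.

\begin{lem} \label{lem:window}
Let $\theta,\eps>0$. For all large~$D$, and for all $L$ large enough in terms of~$D$, the mean of~$\varphi$ over~$A^L$ is at most $\eps L$.
\end{lem}
\begin{proof}
Let $w$ be a uniformly random infinite sequence. Its noisy version is uniform too. We bound the three expectations, given~$w$, by quantities that do not depend on~$C$, and then average over~$w$.

\emph{The term $\Delta$.}
By Lemma~\ref{lem:count}, the sum of $2^{-\text{cost}}$ over the words of length~$L$ valid for a given top is $O(L^4)$. Hence $\sum_u2^{-\kappa(u)}=O(L^5)$. The mean of~$2^\Delta$ is thus $O(L^5)$, and that of~$\Delta$ is $O(\log L)$.

\emph{The term $\alpha$.}
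For a top~$\tau$ of height~$D$ which is not doomed, let $e_\tau(w)$ be the probability that the noisy version of~$w$ never empties its stack. This function has positive mean. Changing finitely many symbols of~$w$ replaces the law of the noisy version by an equivalent law. By Kolmogorov's zero-one law, $e_\tau(w)>0$ almost surely.

Choose $\gamma>0$ such that, with probability at least $1-\eps/4$, we have $e_\tau(w)\geqslant\gamma$ for all these tops. Call a time~$t$ \emph{good} if $S^tw$ has this property. Suppose that a cell of~$C$ is on top at a good time, in a configuration which is not doomed. With conditional probability at least~$\gamma$, at most $D-1$ further cells of~$C$ ever come to the top. The expected number of such times is thus at most $D/\gamma$. Adding the times that are not good, we bound the contribution of~$\alpha$ by $D/\gamma+\eps L/4$.

\emph{The term $\beta$.}
Put $p=(\theta/\#A)^c$, choose $m$ with $c(1-p)^m\leqslant\eps/8$, and let $D\geqslant8c^3m/\eps$. A cell counted by~$\beta$ is \emph{crowded} if at least $c^2m$ of the $D-1$ cells just above it at the end of the window are also counted. Among $D$ consecutive cells, at most $c^2m$ are counted without being crowded. As the window creates at most $cL$ cells, these contribute at most $c^2m(cL/D+1)\leqslant\eps L/8+O(1)$.

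Fix a cell by specifying its step of creation and its rank in the word created. There are at most $cL$ choices. A \emph{trial} for this cell is a step that creates a fragile cell in one of the $D-1$ places just above it, and that comes at least $c$ steps after the previous trial, if any. The trial \emph{succeeds} if the next input symbols spell a chosen word of length at most~$c$ leading to a doomed exposure with that fragile cell on top. This has conditional probability at least~$p$.

A crowded cell has at least $m$ trials in the window. The expected number of cells whose first $m$ trials take place and all fail is at most $cL(1-p)^m\leqslant\eps L/8$.

Every other crowded cell is among the top $D$ cells of a doomed configuration at some time $t\leqslant L+c$, and it is present at time~$L$. Given~$R$, call a time \emph{slow} if its configuration is doomed and its top of height~$D$ is not emptied in the next $R$ steps. Either $t>L-R$ or $t$ is slow. The number of these cells is therefore at most $D(R+c)$ plus $D$ times the number of slow times before~$L$.

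The probability that $t$ is slow is at most the sum, over doomed tops, of the probability that the noisy version of~$S^tw$ does not empty the top in $R$ steps. By the definition of doomed tops, the mean of this sum tends to~$0$ as $R\to\infty$. Choose $R$ such that it is at most $\eps/(8D)$.

Altogether, the mean of~$\varphi$ is at most $\frac58\eps L+O(\log L)$, where the constant may depend on $\theta$, $\eps$ and~$D$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pro:noise}]
Put $\theta_k=\theta$ for the first assertion and $\theta_k=1/k$ for the second. List the deterministic one-to-one pushdown transducers, up to renaming, as $\T_1,\T_2,\dots$ Choose $D_k$ and~$L_k$ such that Lemma~\ref{lem:window} holds for $\T_1,\dots,\T_k$, with noise rate~$\theta_k$ and $\eps=1/k$. We may assume that $D_k$ increases and that $L_k$ divides~$L_{k+1}$.

Put $N_1=0$. For $k\geqslant2$, choose a multiple~$N_k$ of~$L_k$, greater than $2N_{k-1}$ and than~$L_k^4$, with the following property. For each of $\T_1,\dots,\T_k$ and each $n\geqslant N_k$, the sum of the corresponding function~$\varphi$ over the aligned blocks of length~$L_k$ of $x[1{:}n]$ is at most $2n/k$. This is possible because $x$ is normal. Apply noise of rate~$\theta_k$ at the positions in $(N_k,N_{k+1}]$, and cut this interval into windows of length~$L_k$. In these windows, define $\alpha$ and~$\beta$ with depth~$D_k$.

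Fix one transducer. If its run blocks, put $\alpha=\beta=0$ in all later windows. For $N_k<n\leqslant N_{k+1}$, the sum of~$\varphi$ over the windows up to position~$n$ is at most
\[
  O(1)+\sum_{j<k}\frac{2N_{j+1}}j+\frac{2n}k=o(n).
\]
In each of these windows, $\alpha+\beta+\Delta$ has conditional expectation at most~$\varphi$ given the past. It is also bounded by a constant times the length of the window, which is $O(n^{1/4})$. The squares of these bounds add up to $O(n^{5/4})$. By Azuma's inequality and the Borel--Cantelli lemma, the sum of $\alpha+\beta+\Delta$ up to position~$n$ is almost surely $o(n)$.

Suppose that this holds and that the run on~$y$ is infinite. Consider a cell created in one window and consumed in a later one. If it is consumed in a configuration which is not doomed, it is counted by~$\alpha$ in the later window. Otherwise it was fragile when created, because $D_k$ increases, and it is counted by~$\beta$ in the earlier window.

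The numbers~$r$ in~\eqref{eq:window} therefore add up to $o(n)$, and the run on $y[1{:}n]$ costs at least $n\log\#A-o(n)$. So the transducer almost surely fails to compress~$y$. Since there are countably many transducers, the proposition follows.
\end{proof}

\end{document}
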